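\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Data hiding survives high-precision shadow estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At high enough precision, joint measurements of many copies remove the dimension from the cost of shadow estimation~\cite{CLL}. We ask whether this remains true for a state on $\C^d\otimes\C^d$ shared by two parties who have unlimited quantum memory but communicate only classically. It does not. Estimating a single known observable, the swap, to error $\eps$ with failure probability $\delta$ takes $\widetilde\Theta(d\log(1/\delta)/\eps^2)$ copies, however small $\eps$ is. At high precision, shadow tomography and classical shadows for $m$ observables both take $\widetilde\Theta(d\log(m)/\eps^2)$ copies. Only powers of $\log d$ are hidden. The usual partial transpose method gives $\Omega(d/\eps+1/\eps^2)$ for the swap, and we show that on our instance it loses the whole factor of $d$ as $\eps\to0$. We replace it with a decomposition of the two-body correlations of an arbitrary many-qudit state, with bounds that do not depend on the number of qudits.
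\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Shadow tomography~\cite{Aar} and classical shadows~\cite{HKP} both ask for the expectation values of many observables in an unknown state. Formally, we receive $n$ copies of $\rho$ and must estimate $\tr(O_1\rho),\dots,\tr(O_m\rho)$, all to within $\eps$ with probability $2/3$. The $O_l$ are Hermitian and have operator norm at most $1$. In shadow tomography the measurement may depend on the observables. In classical shadows they are revealed afterwards.

Chen, Li and Liu~\cite{CLL} discovered that $O(\log(m)/\eps^2)$ copies suffice for both tasks once $\eps$ is below an inverse polynomial in the dimension. Pelecanos, Spilecki and Wright~\cite{PSW} raised the threshold to the inverse of the dimension, which is optimal for classical shadows with constant $m$~\cite{Sve}. For shadow tomography, $O(\log^2(m)/\eps^2)$ copies are now known to suffice at every precision~\cite{GPSTW}. The price of measuring incompatible observables therefore becomes a lower-order term when many copies are processed together.

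There is a second well-known source of dimension factors in quantum estimation. Suppose $\rho$ is a state on $\C^d\otimes\C^d$, with Alice holding the first half of every copy and Bob the second. If they are limited to local operations and classical communication (LOCC), some orthogonal pairs of states can be told apart only with bias $O(1/d)$. This is \emph{data hiding}~\cite{DLT,EW}. We ask:
\begin{center}
\emph{Does the price of locality also become a lower-order term at high precision?}
\end{center}
Each party may act jointly on all $n$ of its systems, and there is no limit on the number of rounds.

The available evidence suggests that it might. The standard hiding observable is the swap $F$. When $\rho$ is promised to be a product state, Anshu, Landau and Liu~\cite{ALL} showed that estimating $\tr(F\rho)$ by LOCC takes $\Theta(\sqrt d/\eps+1/\eps^2)$ copies, so the dimension does disappear. For one-parameter families of pure states, LOCC attains the quantum Cram\'er--Rao bound~\cite{ZZJ}. For general $\rho$, the best lower bound we know of is
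\begin{equation}\label{eq:old}
n=\Omega\Bigl(\frac d\eps+\frac1{\eps^2}\Bigr).
\end{equation}
Its first term comes from the partial transpose argument with which Matthews and Winter~\cite{MW} determined the many-copy error for the symmetric and antisymmetric states. Once $\eps\le1/d$, the bound~\eqref{eq:old} is just the classical rate.

We show that the answer is nevertheless no, and we find the rate up to powers of $\log d$. There are three consequences.
\begin{itemize}[leftmargin=*]
\item \textbf{Local quantum memory does not defeat data hiding.} The factor $d$ multiplies $1/\eps^2$ at every precision. For the swap, measuring one copy at a time is nearly optimal.
\item \textbf{Locality is the only obstruction left at high precision.} Once the factor $d$ is paid, having many observables, or learning them only after the measurement, costs no more than the classical factor $\log m$.
\item \textbf{Partial transposition misses the effect.} Measurements with positive partial transpose (PPT) solve our hard instance at the classical rate as $\eps\to0$.
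\end{itemize}

Recent lower bounds for restricted measurements limit how many copies are measured together~\cite{CGZ,KLMR}, or place different copies in different laboratories~\cite{DSW}. In our model the cut passes through every copy, and each side has unlimited memory. Cheng, Winter and Yu~\cite{CWY} separated PPT from separable measurements in this model, using orthogonal states built from an unextendible product basis. Our states are arbitrarily close to the maximally mixed state.

\section{Our contributions}

Call an operator on $n$ copies \emph{separable} if it is a sum of terms $M_A\otimes M_B$, with $M_A\succeq0$ on Alice's $n$ systems and $M_B\succeq0$ on Bob's. A measurement is separable if the POVM element of every event is separable. All LOCC protocols have this property. Throughout, $d\ge2$, and tildes hide powers of $\log d$ only. Our hard instances are the Werner states
\begin{equation}\label{eq:werner}
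\rho_\theta=\frac{I+\theta(F-I/d)}{d^2},\qquad\text{for which}\qquad \tr(F\rho_\theta)=\frac1d+\theta\Bigl(1-\frac1{d^2}\Bigr).
\end{equation}

\begin{theorem}\label{thm:one}
Let $\eps\le1/12$ and $\delta\le1/3$. A separable measurement that estimates $\tr(F\rho)$ to within $\eps$ with probability $1-\delta$ needs
\[
n=\widetilde\Omega\Bigl(\frac{d\log(1/\delta)}{\eps^2}\Bigr)
\]
copies, even if $\rho$ is promised to be $\rho_0$ or $\rho_{4\eps}$. Conversely, any one observable can be estimated by one-way LOCC from $O(d\log(1/\delta)/\eps^2)$ copies, measured one at a time.
\end{theorem}

For $\eps\le1/d$ this improves~\eqref{eq:old} by a factor of $\widetilde\Omega(d)$. Both states in the promise are separable. Thus classical correlation between the parties already destroys the dimension-free high-precision rate of~\cite{ALL}.

\begin{theorem}\label{thm:many}
There is a constant $c>0$ such that for $\eps\le cd^{-4}$ and $2\le m\le e^{cd^2}$, shadow tomography and classical shadows by LOCC both have sample complexity
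\[
n=\widetilde\Theta\Bigl(\frac{d\log m}{\eps^2}\Bigr).
\]
The lower bound holds for separable measurements, and needs only $\eps\le1/\mathrm{polylog}(d)$.
\end{theorem}

\noindent\textbf{An inequality for overlaps of marginals.} Both lower bounds come from the following statement. For a state $\alpha$ on $(\C^d)^{\otimes n}$, write $\alpha_i$ and $\alpha_{ij}$ for its marginals on one and two sites.

\begin{theorem}\label{thm:overlap}
There is $\Lambda_0=\mathrm{polylog}(d)$ such that for every $n$ and all states $\alpha,\beta$ on $(\C^d)^{\otimes n}$, the overlaps $\mu_i=\tr(\alpha_i\beta_i)$ satisfy
\[
\sum_{i\ne j}\bigl(\tr(\alpha_{ij}\beta_{ij})-\mu_i\mu_j\bigr)\ \ge\ -\Lambda_0\sum_i\Bigl(\mu_i+\frac1d\Bigr).
\]
\end{theorem}

For diagonal states this is elementary. The number of positions where two random strings agree has nonnegative variance, so the left side is at least $-\sum_i\mu_i$. For general states, nonnegativity of the variance of $\sum_iF_i$ gives only $-n$, where $F_i$ swaps site $i$ of $\alpha$ with site $i$ of $\beta$. Since $\mu_i$ is typically $1/d$, this loses a factor of $d$.

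\vspace{0.5em}\noindent\textbf{Small relaxations of the model.} The lower bound fails if separability is relaxed to PPT.

\begin{theorem}\label{thm:ppt}
For every $d$ and all sufficiently small $\theta>0$, a PPT measurement distinguishes $\rho_0$ from $\rho_\theta$ with error $\delta$ using $O(\log(1/\delta)/\theta^2)$ copies. The implied constant is absolute.
\end{theorem}

It also fails if a vanishing amount of quantum communication per copy is allowed, by the query simulation of~\cite{BCW}. The swaps $F_i$ commute, and in $\rho^{\otimes n}$ their eigenvalues are independent signs with mean $\tr(F\rho)$. Applying $\sum_i|i\rangle\langle i|\otimes F_i$ costs $O(\log(nd))$ qubits of communication. Quantum counting~\cite{BHMT} therefore estimates $\tr(F\rho)$ from $O(1/\eps^2)$ copies while exchanging only $O(\log(d/\eps)/\eps)$ qubits.

\section{Technical overview}

\noindent\textbf{From overlaps to lower bounds.} Consider a product POVM element proportional to $\alpha\otimes\beta$, and the logarithm of its probability under $\rho_\theta^{\otimes n}$. Up to a small diagonal term, the second derivative of this function at $\theta=0$ is the left side of Theorem~\ref{thm:overlap}. The theorem therefore limits how fast a log-likelihood can bend downwards. The same limit holds at $\theta>0$, because $\rho_\theta$ is a mixture of $\rho_0$ with product states, and these can be absorbed into the measurement. An event that is likely halfway between two hypotheses cannot then be very unlikely at either one.

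\vspace{0.5em}\noindent\textbf{Two kinds of positivity.} Let $a_{ij}=\alpha_{ij}-\alpha_i\otimes\alpha_j$, and define $b_{ij}$ from $\beta$ in the same way. The main task is to bound $\sum_{i\ne j}\tr(a_{ij}b_{ij})$ from below. Cauchy--Schwarz fails for two reasons. All the sites may share a classical random variable, which gives the covariance matrix $\wh a$ very large eigenvalues. Alternatively, a site may be highly entangled with a few partners, which gives the individual operators $a_{ij}$ large eigenvalues.

Each effect comes with its own positivity. The covariance matrix is positive semidefinite once its diagonal blocks are restored, and each $\alpha_{ij}$ is positive semidefinite as an operator. We split $a$ into a part that is positive in the first sense, a part that is positive in the second, and a remainder that is small enough for Cauchy--Schwarz. Each positive part is then paired with the matching lower bound on $b$.

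This is related in spirit to the product-state approximations of Brand\~ao and Harrow~\cite{BH}. Their error bounds grow with the local dimension, whereas we need an error of order $1/d$ per site.

\vspace{0.5em}\noindent\textbf{Constructing the split.} We first bound how strongly one site can be correlated with all the others (Lemma~\ref{lem:star}), using the inequality behind the reduction criterion~\cite{HH}. The bound has an error term from entangled pairs, which we isolate with spectral projectors. Two matrix square roots, one in each sense of positivity, then produce the split.

Inserting the projectors is harmless only if the large eigenvalues of $\wh a$ are already known to look classical. We break this circularity by iteration. If they look classical up to a factor $K$, the construction shows that they do up to a factor $\widetilde O(\sqrt K)$. Starting from $K=n$, this removes all dependence on $n$. Uneven marginals are handled by rounding eigenvalues to powers of two, as in the splitting reduction of~\cite{CLL}. This rounding is the source of the logarithms.

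\section{Outlook}

High precision removes the dimension factor caused by incompatible observables, but it leaves the one caused by locality. Our upper and lower bounds differ by a power of $\log d$, which we have not optimized. We do not know whether Theorem~\ref{thm:overlap} holds with an absolute constant.

It is also open how much entanglement restores the classical rate when classical communication is free. For the swap, $O(\log(d/\eps)/\eps)$ ebits suffice by teleportation. Must the amount grow as $\eps\to0$?

\newpage
\appendix

\section{Basic Facts}

We write $e_{pq}$ for the matrix units, $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_2$ for the Frobenius norm. Tensor factors equal to the identity are often omitted.

\begin{fact}[Pinching inequality~\cite{Hay}]\label{fact:pinch}
If $P_1,\dots,P_\ell$ are orthogonal projectors summing to $I$ and $Q\succeq0$, then $Q\preceq\ell\sum_pP_pQP_p$. In particular, suppose $w\succ0$ has at most $\ell$ distinct eigenvalues and $v^\dagger Qv\le t\,v^\dagger wv$ for every eigenvector $v$ of $w$. Then $Q\preceq\ell t\,w$.
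\end{fact}

\begin{fact}\label{fact:root}
Let $P,Q\succeq0$ and $g=\sqrt Q-\sqrt P$. Then
\[
Q-P=\sqrt Q\,g+g\sqrt P=g^2+\sqrt P\,g+g\sqrt P,\qquad \tfrac12g^2-(Q-P)\preceq2P,\qquad Q\preceq2g^2+2P.
\]
\end{fact}
\begin{proof}
Expand the products. The inequalities say that $(g+2\sqrt P)^2\succeq0$ and $(g-\sqrt P)^2\succeq0$.
\end{proof}

The next fact is a form of the reduction criterion~\cite{HH}.

\begin{fact}\label{fact:red}
For $Z=\sum_{p,q}e_{pq}\otimes Z_{pq}$, let $\mathsf T(Z)=\sum_{p,q,r}e_{qr}\otimes Z_{pr}Z_{pq}^\dagger$. Then
\[
\pm\mathsf T(Z)\preceq I\otimes\sum_{p,q}Z_{pq}Z_{pq}^\dagger .
\]
\end{fact}
\begin{proof}
For $\psi=\sum_q|q\rangle\otimes\psi_q$ we have $\psi^\dagger\mathsf T(Z)\psi=\sum_{p,q,r}\langle Z_{pr}^\dagger\psi_q,Z_{pq}^\dagger\psi_r\rangle$. By Cauchy--Schwarz its modulus is at most $\sum_{p,q,r}\norm{Z_{pq}^\dagger\psi_r}^2$.
\end{proof}

\section{Correlations Between One Site and the Rest}

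In this section and the next, fix a state $\alpha$ on $n$ sites. Write $\langle Z\rangle=\tr(\alpha Z)$ and $a_{ij}=\alpha_{ij}-\alpha_i\otimes\alpha_j$. Fix positive definite \emph{weights} $w_i\succeq\alpha_i$, each with at most $\ell$ distinct eigenvalues, and put
\[
W_{ij}=w_i\otimes I+I\otimes w_j\ \succeq\ \alpha_i\otimes\alpha_j .
\]
For numbers or Hermitian matrices, $X\lesssim Y$ means $X\preceq C\ell^CY$ for an absolute constant $C$.

Let $\calX=\bigoplus_{j=1}^n\C^{d\times d}$ with the Frobenius inner product. We take coordinates in an orthonormal basis $\{H_\nu\}$ of Hermitian matrices. Define $D=\bigoplus_jD_j$ on $\calX$ by $D_j(z)=w_jz+zw_j$. Its matrix is real, symmetric and positive definite.

\begin{definition}[Pair families]
A pair family $c$ assigns a Hermitian operator $c_{ij}$ on sites $i,j$ to each unordered pair of distinct sites. Its matrix $\wh c$ is the real symmetric matrix on $\calX$ with zero diagonal blocks such that $c_{ij}=\sum_{\nu,\nu'}\wh c_{i\nu,j\nu'}H_\nu\otimes H_{\nu'}$.
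\end{definition}

Sums over $i\ne j$ run over ordered pairs. For $z\in\calX$ we have
\[
\langle z,\wh cz\rangle=\sum_{i\ne j}\tr\bigl(c_{ij}(z_i^\dagger\otimes z_j)\bigr),\qquad \tr(\wh c\,\wh{c'})=\sum_{i\ne j}\tr(c_{ij}c'_{ij}).
\]
Put $\tilde z_j=z_j-\langle z_j\rangle I$ and $Z=\sum_j\tilde z_j$. Then $\langle Z^\dagger Z\rangle=\langle z,\wh az\rangle+\sum_j\langle\tilde z_j^\dagger\tilde z_j\rangle$, and this lies between $0$ and $n\sum_j\langle\tilde z_j^\dagger\tilde z_j\rangle$. Since $\sum_j\langle\tilde z_j^\dagger\tilde z_j\rangle\le\langle z,Dz\rangle$, we get
\begin{equation}\label{eq:G}
G:=\wh a+D\succeq0,\qquad \wh a\preceq nD .
\end{equation}

\begin{definition}[Rows]
A row is an element $x=(x_j)_{j\in[n]}$ of $\C^{d\times d}\otimes\calX$. For a matrix $Q$ on $\calX$, let $Q[x]=\langle x,(\id\otimes Q)x\rangle$.

Now fix a site $i$ and a unit eigenvector $v$ of $w_i$ with eigenvalue $\lambda$, and let $y=vv^\dagger$. For $j\ne i$, regard $x_j$ as an operator on sites $i,j$. Call $x$ a \emph{test row} if $x_i=0$ and $(y\otimes I)x_j=x_j$ for all $j$. For a pair family $c$, put
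\[
c(x)=\sum_{j\ne i}\tr(c_{ij}x_j),\qquad N(x)=\langle x,(D_i\otimes\id+\id\otimes D)x\rangle .
\]
\end{definition}

For a test row, $D[x]=\sum_j\tr\bigl(w_j(x_j^\dagger x_j+x_jx_j^\dagger)\bigr)$, and $N(x)$ is the same sum with $W_{ij}$ in place of $w_j$.

\begin{lemma}\label{lem:star}
Every test row satisfies
\[
|a(x)|^2\le\lambda\Bigl(\wh a[x]+2D[x]+2\sum_{j\neq i}\tr(\alpha_{ij}x_j^\dagger x_j)\Bigr).
\]
\end{lemma}
\begin{proof}
Let $c_j=\tr_j(x_j(I\otimes\alpha_j))$, $z_j=x_j-c_j\otimes I$ and $Z=\sum_{j\ne i}z_j$. Then $a(x)=\langle Z\rangle=\langle yZ\rangle$, so
\[
|a(x)|^2\le\langle y\rangle\langle Z^\dagger Z\rangle\le\lambda\langle Z^\dagger Z\rangle .
\]
Expand $Z$ and $z_j$ in matrix units on site $i$, with entries $Z_{pq}$ and $z^j_{pq}$. Entries belonging to different sites commute, and therefore
\[
Z^\dagger Z-\sum_jz_j^\dagger z_j=\mathsf T(Z)-\sum_j\mathsf T(z_j).
\]
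Let $\zeta=\sum_{j,p,q}\langle z^j_{pq}z^{j\dagger}_{pq}\rangle$. The $z^j_{pq}$ are the centered entries of $x_j$. Hence $\zeta\le\sum_j\tr(w_jx_jx_j^\dagger)$ and $\sum_{p,q}\langle Z_{pq}Z_{pq}^\dagger\rangle=\wh a[x]+\zeta$. Fact~\ref{fact:red} now gives
\[
\langle Z^\dagger Z\rangle\le\wh a[x]+2\zeta+\sum_j\langle z_j^\dagger z_j\rangle .
\]
Finally, $z_j^\dagger z_j\preceq2x_j^\dagger x_j+2c_j^\dagger c_j$, and the Kadison--Schwarz inequality gives
\[
\langle c_j^\dagger c_j\rangle\le\tr\bigl((\alpha_i\otimes\alpha_j)x_j^\dagger x_j\bigr)\le\tr(w_jx_j^\dagger x_j). \qedhere
\]
\end{proof}

\section{Splitting the Correlations}

A real matrix $L\succeq0$ on $\calX$ can be written as $\sum_ku_ku_k^\top$, where each $u_k=(u_{jk})_j$ is a tuple of Hermitian matrices. Define
\[
\partial_jL=\sum_{\nu,\nu'}L_{j\nu,j\nu'}H_\nu H_{\nu'}=\sum_ku_{jk}^2 .
\]
If $L$ were the covariance of a random tuple of states with means $\alpha_j$, then $\partial_jL\preceq\alpha_j$. So a bound $\partial_jL\lesssim w_j$ says that $L$ is no larger than shared classical randomness would allow.

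\begin{theorem}\label{thm:split}
There are a pair family $S$, a real symmetric matrix $R$ on $\calX$ and a number $1\le\kappa\lesssim1$ such that
\[
\wh a=\wh S+R^2+\sqrt{\kappa D}\,R+R\sqrt{\kappa D}
\]
and, for all $i\neq j$,
\[
S_{ij}\succeq0,\qquad \sum_{k\ne i}\tr_kS_{ik}\lesssim w_i,\qquad \tfrac12S_{ij}-a_{ij}\lesssim W_{ij},\qquad \partial_i(R^2)\lesssim w_i .
\]
\end{theorem}

Call $K\ge1$ \emph{admissible} if $\wh a\preceq KD+L$ for some real $L\succeq0$ with $\partial_jL\preceq K^2w_j$ for all $j$. By~\eqref{eq:G}, $K=n$ is admissible. Fix any admissible $K$. We display all dependence on $K$ explicitly.

Let $\calP$ be the pinching onto the joint eigenspaces of $w_i\otimes I$ and $I\otimes w_j$, of which there are at most $\ell^2$. Let $\Pi_{ij}$ project onto the positive part of the spectrum of $\calP(\alpha_{ij})-4KW_{ij}$. It commutes with $w_i$, $w_j$ and $\calP(\alpha_{ij})$. By its definition and Fact~\ref{fact:pinch},
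\begin{equation}\label{eq:mask}
4KW_{ij}\Pi_{ij}\preceq\calP(\alpha_{ij})\Pi_{ij},\qquad \Pi_{ij}^\perp\alpha_{ij}\Pi_{ij}^\perp\preceq4\ell^2KW_{ij}.
\end{equation}
When $i$ is fixed, sums over $j$ omit $i$, and $x\Pi$ denotes the row $(x_j\Pi_{ij})_j$. The first claim says that these projectors carry little weight at each site.

\begin{claim}\label{claim:sparse}
For every $i$ and $v$, and every test row $x$,
\[
\sum_j\tr(\alpha_{ij}\Pi_{ij}y\Pi_{ij})\le8\lambda,\qquad \sum_j\tr(W_{ij}\Pi_{ij}y\Pi_{ij})\le2\lambda,\qquad \wh a[x\Pi]\le3KD[x].
\]
\end{claim}
\begin{proof}
The matrix $\Sigma=\sum_j\tr_j(\calP(\alpha_{ij})\Pi_{ij})$ is positive semidefinite and commutes with $w_i$. Let $s$ be the least number with $\Sigma\preceq sw_i$. The operators $y\Pi_{ij}$ and $\Pi_{ij}y\Pi_{ij}$ are fixed by $\calP$. Together with~\eqref{eq:mask}, this gives
\begin{equation}\label{eq:s}
4K\sum_j\tr(W_{ij}\Pi_{ij}y\Pi_{ij})\le\sum_j\tr(\alpha_{ij}\Pi_{ij}y\Pi_{ij})=\sum_j\tr(\alpha_{ij}y\Pi_{ij})=\tr(y\Sigma)\le s\lambda .
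\end{equation}
Since $W_{ij}\succeq w_i$, \eqref{eq:mask} also gives $\sum_j\tr_j\Pi_{ij}\preceq\eta I$ with $\eta=s/(4K)$.

Write $L=\sum_ku_ku_k^\top$, so that $L[x\Pi]=\sum_k\norm{\sum_j\tr_j(u_{jk}x_j\Pi_{ij})}_2^2$. For any matrix $c$ on site $i$, Cauchy--Schwarz gives
\[
\Bigl|\sum_j\tr(u_{jk}x_j\,\Pi_{ij}c^\dagger)\Bigr|^2\le\eta\norm c_2^2\sum_j\norm{u_{jk}x_j}_2^2 .
\]
Thus $L[x\Pi]\le\eta\sum_j\tr((\partial_jL)x_jx_j^\dagger)\le\eta K^2D[x]$. Also $D[x\Pi]\le D[x]$, because $\Pi_{ij}$ commutes with $w_j$. Hence
\begin{equation}\label{eq:masked}
\wh a[x\Pi]\le K(1+s/4)\,D[x].
\end{equation}

It remains to prove $s\le8$. Choose $v$ to be a common eigenvector of $w_i$ and $\Sigma$ with $\tr(y\Sigma)=s\lambda$, and take the test row $x_j=y\Pi_{ij}$. The matrix $Q=\sum_j\tr_j((I\otimes\alpha_j)\Pi_{ij})$ commutes with $w_i$ and satisfies $0\preceq Q\preceq\eta I$. Both $v$ and $Qv$ lie in the $\lambda$-eigenspace of $w_i\succeq\alpha_i$, so
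\[
\Bigl|\sum_j\tr\bigl((\alpha_i\otimes\alpha_j)x_j\bigr)\Bigr|=|v^\dagger Q\alpha_iv|\le\eta\lambda\le s\lambda/4 .
\]
By~\eqref{eq:s} we then have $|a(x)|\ge3s\lambda/4$, as well as $\sum_j\tr(\alpha_{ij}x_j^\dagger x_j)=s\lambda$ and $D[x]\le s\lambda/(2K)$. Since $x=x\Pi$, Lemma~\ref{lem:star} and~\eqref{eq:masked} yield
\[
\frac9{16}s^2\lambda^2\le\lambda\Bigl(\bigl(K+sK/4+2\bigr)\frac{s\lambda}{2K}+2s\lambda\Bigr)\le s\lambda^2\Bigl(\frac72+\frac s8\Bigr).
\]
This forces $s\le8$.
\end{proof}

Define the pair families $a^{\rm lo}_{ij}=\Pi_{ij}^\perp a_{ij}\Pi_{ij}^\perp$ and $a^{\rm hi}=a-a^{\rm lo}$. By~\eqref{eq:mask},
\begin{equation}\label{eq:lo}
-W_{ij}\preceq a^{\rm lo}_{ij}\preceq4\ell^2KW_{ij}.
\end{equation}
Each of these families sees only one of the two large terms in Lemma~\ref{lem:star}.

\begin{claim}\label{claim:hilo}
Every test row satisfies
\[
|a^{\rm lo}(x)|^2\lesssim\lambda\bigl(G[x]+KN(x)\bigr),\qquad |a^{\rm hi}(x)|^2\lesssim\lambda\Bigl(\sum_j\tr(\alpha_{ij}x_j^\dagger x_j)+KN(x)\Bigr).
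\]
\end{claim}
\begin{proof}
We have $a^{\rm lo}(x)=a(x\Pi^\perp)-a(\Pi x\Pi^\perp)$ and $a^{\rm hi}(x)=a(x\Pi)+a(\Pi x\Pi^\perp)$. Both $x\Pi$ and $x\Pi^\perp$ are test rows, and $D[x\Pi]$ and $D[x\Pi^\perp]$ are at most $D[x]\le N(x)$.

Since $G\succeq0$, Claim~\ref{claim:sparse} gives $G[x\Pi^\perp]\le2G[x]+2G[x\Pi]\le2G[x]+8KD[x]$. Lemma~\ref{lem:star} and~\eqref{eq:mask} then show that $a(x\Pi^\perp)$ obeys the first bound.

Next, $\Pi_{ij}\alpha_{ij}\Pi_{ij}\preceq2\alpha_{ij}+2\Pi_{ij}^\perp\alpha_{ij}\Pi_{ij}^\perp$. So Lemma~\ref{lem:star}, Claim~\ref{claim:sparse} and~\eqref{eq:mask} show that $a(x\Pi)$ obeys the second bound.

Finally, take either $\omega_j=\alpha_{ij}$ or $\omega_j=\alpha_i\otimes\alpha_j\preceq W_{ij}$. By Cauchy--Schwarz, Claim~\ref{claim:sparse} and~\eqref{eq:mask},
\[
\Bigl|\sum_j\tr(\omega_j\,\Pi_{ij}y\,x_j\Pi_{ij}^\perp)\Bigr|^2\le\sum_j\tr(\omega_j\Pi_{ij}y\Pi_{ij})\cdot\sum_j\tr(\Pi_{ij}^\perp\omega_j\Pi_{ij}^\perp x_j^\dagger x_j)\lesssim\lambda KN(x).
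\]
Thus $a(\Pi x\Pi^\perp)$ obeys both bounds.
\end{proof}

We now take the first square root, one pair at a time. Let $V_{ij}=6\ell^2KW_{ij}$ and $E_{ij}=a^{\rm hi}_{ij}+V_{ij}$. By~\eqref{eq:lo}, $E_{ij}\succeq\alpha_{ij}+KW_{ij}$. Define
\[
g_{ij}=\sqrt{E_{ij}}-\sqrt{V_{ij}},\qquad S_{ij}=g_{ij}^2 .
\]

\begin{claim}\label{claim:S}
We have $\frac12S_{ij}-a_{ij}\lesssim KW_{ij}$ and $\sum_j\tr_jS_{ij}\lesssim w_i$. Every test row satisfies
\[
|(a-S)(x)|^2\lesssim\lambda\bigl(G[x]+KN(x)\bigr).
\]
\end{claim}
\begin{proof}
The first statement follows from Fact~\ref{fact:root} and~\eqref{eq:lo}.

For the second, let $\sigma=\sum_j\norm{yg_{ij}}_2^2=v^\dagger(\sum_j\tr_jS_{ij})v$. Let $x_j$ be the unique solution of
\[
\sqrt{V_{ij}}\,x_j+x_j\sqrt{E_{ij}}=yg_{ij}.
\]
Since $y$ commutes with $V_{ij}$, uniqueness gives $yx_j=x_j$, so $x$ is a test row. Fact~\ref{fact:root} gives $a^{\rm hi}_{ij}=\sqrt{E_{ij}}\,g_{ij}+g_{ij}\sqrt{V_{ij}}$, and therefore $a^{\rm hi}(x)=\sigma$. Now take the squared Frobenius norm of the equation for $x_j$. The cross term is nonnegative, so
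\[
\sigma\ge\sum_j\bigl(\tr(V_{ij}x_jx_j^\dagger)+\tr(E_{ij}x_j^\dagger x_j)\bigr)\ge\sum_j\tr(\alpha_{ij}x_j^\dagger x_j)+KN(x).
\]
Claim~\ref{claim:hilo} yields $\sigma^2\lesssim\lambda\sigma$, that is, $\sigma\lesssim\lambda$. As $v$ was an arbitrary eigenvector, Fact~\ref{fact:pinch} proves the second statement.

For the third, Fact~\ref{fact:root} gives $a-S=a^{\rm lo}+\sqrt Vg+g\sqrt V$. On an arbitrary test row $x$, the last two terms evaluate to
\[
\sum_j\tr\bigl(g_{ij}y\,(\sqrt{V_{ij}}\,x_j+x_j\sqrt{V_{ij}})\bigr).
\]
The squared modulus of this sum is at most $\sigma\cdot12\ell^2KN(x)$. The term $a^{\rm lo}(x)$ is bounded by Claim~\ref{claim:hilo}.
\end{proof}

Since $S_{ij}\succeq0$, we have $|\tr(S_{ij}(z_i^\dagger\otimes z_j))|\le\frac12\tr(S_{ij}(z_i^\dagger z_i+z_j^\dagger z_j))$. Claim~\ref{claim:S} then gives $\wh S\preceq(\kappa-2)D$ for some $2\le\kappa\lesssim1$ that does not depend on $K$. We take the second square root on the whole of $\calX$. Define
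\[
J=\wh a-\wh S+\kappa D\ \succeq\ G+D,\qquad R=\sqrt J-\sqrt{\kappa D}.
\]

\begin{claim}\label{claim:R}
We have $\partial_i(R^2)\lesssim Kw_i$.
\end{claim}
\begin{proof}
For a real symmetric matrix $Q$ on $\calX$, let $Q_{i\cdot}$ be the row $\sum_\nu H_\nu\otimes Q\mathbf e_{i\nu}$, where the $\mathbf e_{i\nu}$ are the coordinate vectors. For a pair family, $c(x)=\langle\wh c_{i\cdot},x\rangle$. Fact~\ref{fact:root} gives $\wh a-\wh S=\sqrt JR+R\sqrt{\kappa D}$, and hence
\[
(\wh a-\wh S)_{i\cdot}=\mathcal T R_{i\cdot},\qquad\text{where}\quad\mathcal T=\id\otimes\sqrt J+\sqrt{\kappa D_i}\otimes\id .
\]
Left multiplication by $y$ on the first factor is an orthogonal projection, and it commutes with the positive definite operator $\mathcal T$. Put
\[
x=\mathcal T^{-1}(yR_{i\cdot}),\qquad \sigma=\norm{yR_{i\cdot}}_2^2=v^\dagger\partial_i(R^2)v .
\]
Then $yx=x$ and $(a-S)(x)=\sigma$. The two summands of $\mathcal T$ commute, so
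\[
\sigma=\langle x,\mathcal T^2x\rangle\ge J[x]+\langle x,(D_i\otimes\id)x\rangle\ge G[x]+N(x).
\]
Obtain a test row $x^\circ$ by setting $x_i$ to zero. This leaves $(a-S)(x)$ unchanged and does not increase $N$. Also $G[x^\circ]\le2G[x]+2D[x]$, because $G\succeq0$ and its $i$th diagonal block is $D_i$. Claim~\ref{claim:S} applied to $x^\circ$ gives $\sigma^2\lesssim\lambda K\sigma$. Fact~\ref{fact:pinch} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
By Fact~\ref{fact:root}, $\wh a\preceq J\preceq2\kappa D+2R^2$. Claim~\ref{claim:R} therefore shows that if $K$ is admissible, then so is $C\ell^C\sqrt K$, for an absolute constant $C$. Iterating from $K=n$ gives an admissible $K\le2(C\ell^C)^2$. Run the construction once more with this $K$. The identity in the theorem is Fact~\ref{fact:root}, and the bounds are Claims~\ref{claim:S} and~\ref{claim:R}.
\end{proof}

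\section{The Overlap Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
We first choose commuting weights. Let $\ell=\lfloor\log_2d\rfloor+2$. For $Q\succ0$, let $\lceil Q\rceil$ be $Q$ with each eigenvalue rounded up to a power of two. Put
\[
w_i'=\lceil\beta_i+I/d\rceil,\qquad w_i=\ell\,\lceil\calP_i'(\alpha_i)+I/d\rceil,
\]
where $\calP'_i$ is the pinching onto the eigenspaces of $w_i'$. These matrices commute, and each has at most $\ell$ distinct eigenvalues. Clearly $w'_i\succeq\beta_i$, and $w_i\succeq\alpha_i$ by Fact~\ref{fact:pinch}. Moreover
\[
\mu:=\sum_i\tr(w_iw_i')\le2\ell\sum_i\tr\bigl((\alpha_i+I/d)w_i'\bigr)\le4\ell\sum_i(\mu_i+3/d).
\]
So it suffices to bound the left side of the theorem from below by $-C\ell^C\mu$.

With $b_{ij}=\beta_{ij}-\beta_i\otimes\beta_j$ we have
\[
\tr(\alpha_{ij}\beta_{ij})-\mu_i\mu_j=\tr(a_{ij}b_{ij})+\tr\bigl(a_{ij}(\beta_i\otimes\beta_j)\bigr)+\tr\bigl(b_{ij}(\alpha_i\otimes\alpha_j)\bigr).
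\]
The observable $\sum_i\beta_i$ has nonnegative variance in $\alpha$. Hence the second term sums to at least $-\sum_i\tr(\alpha_i\beta_i^2)\ge-\mu$. The same holds for the third term.

For the first term, apply Theorem~\ref{thm:split} to $(\alpha,w)$ and to $(\beta,w')$, and mark the objects obtained from $\beta$ with primes. We use the following identity twice:
\begin{equation}\label{eq:polar}
\tr(XX')=\tr\bigl((X-Y)(X'-Y')\bigr)+\tr\bigl(Y(X'-\tfrac12Y')\bigr)+\tr\bigl(Y'(X-\tfrac12Y)\bigr).
\end{equation}
First take $(X,Y,X',Y')=(a_{ij},S_{ij},b_{ij},S'_{ij})$. Since $S_{ij}\succeq0$,
\[
-\sum_{i\ne j}\tr\bigl(S_{ij}(b_{ij}-\tfrac12S'_{ij})\bigr)\lesssim\sum_{i\ne j}\tr(S_{ij}W'_{ij})=2\sum_i\tr\Bigl(w_i'\sum_{j\ne i}\tr_jS_{ij}\Bigr)\lesssim\mu .
\]
The same bound holds with the two states exchanged. It remains to show $-\tr(AA')\lesssim\mu$, where $A=\wh a-\wh S$ and $A'=\wh b-\wh{S'}$.

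Now take $(X,Y,X',Y')=(A,R^2,A',R'^2)$ in~\eqref{eq:polar}. We have
\[
\norm{R\sqrt{D'}}_2^2=\tr(R^2D')=2\sum_i\tr\bigl(w_i'\,\partial_i(R^2)\bigr)\lesssim\mu,
\]
and likewise $\norm{R'\sqrt D}_2^2\lesssim\mu$. By Fact~\ref{fact:root}, $A-\frac12R^2\succeq-2\kappa D$ and $A'-\frac12R'^2\succeq-2\kappa'D'$. This gives the required lower bound on the last two terms of~\eqref{eq:polar}. The first term is
\[
\sqrt{\kappa\kappa'}\,\tr\bigl((\sqrt DR+R\sqrt D)(\sqrt{D'}R'+R'\sqrt{D'})\bigr).
\]
The matrices $D$ and $D'$ commute. So each of the four traces in the expansion has modulus at most $\norm{R\sqrt{D'}}_2\norm{R'\sqrt D}_2\lesssim\mu$.
\end{proof}

\section{From Overlaps to Lower Bounds}

Let $\Lambda=\Lambda_0+1$.

\begin{lemma}\label{lem:bend}
Let $M\preceq I$ be a separable operator on $n$ copies, and let $f(\theta)=\tr(M\rho_\theta^{\otimes n})$. For $0<h\le1/6$ we have $f(2h)\ge f(0)e^{-4nh/d}$. If also $2\Lambda h\le1$, then
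\[
\min\{f(0),f(2h)\}\ge f(h)^6\,e^{-24\Lambda nh^2/d}.
\]
\end{lemma}
\begin{proof}
First let $p(t)=\tr((\alpha\otimes\beta)\rho_t^{\otimes k})$, where $\alpha,\beta$ are states on $k\le n$ sites. Differentiating~\eqref{eq:werner} gives $p'(0)/p(0)=s$, where $s=\sum_i(\mu_i-1/d)\ge-n/d$. It also gives
\[
\frac{p''(0)}{p(0)}=s^2-\sum_i\Bigl(\mu_i-\frac1d\Bigr)^2+\sum_{i\ne j}\bigl(\tr(\alpha_{ij}\beta_{ij})-\mu_i\mu_j\bigr)\ge s^2-\Lambda\Bigl(s+\frac{2n}d\Bigr).
\]
Here we used Theorem~\ref{thm:overlap} and $(\mu_i-1/d)^2\le\mu_i+1/d$. The right side is convex in $s$. By Jensen's inequality, every nonzero nonnegative combination $p$ of such functions satisfies
\begin{equation}\label{eq:zero}
(\ln p)'(0)\ge-n/d,\qquad(\ln p)''(0)\ge-\Lambda\bigl((\ln p)'(0)+2n/d\bigr).
\end{equation}

We may assume $M\ne0$. On $[0,1/3]$ the state $\rho_\theta$ has full rank, so $\phi=\ln f$ is smooth there, and $\phi\le0$. Let $\theta_*=d/(d+1)\ge2/3$. Then $\rho_{\theta_*}=\E_\psi[\psi\psi^\dagger\otimes\psi\psi^\dagger]$ for a Haar random unit vector $\psi$. For $\theta\in[0,1/3]$, put $q=1-\theta/\theta_*\in[1/2,1]$, so that
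\[
\rho_{\theta+qt}=(1-q)\rho_{\theta_*}+q\rho_t .
\]
Expand the $n$th tensor power of this mixture. Contracting a product operator with $\psi\otimes\psi$ on some copies leaves a product operator on the others. Hence $t\mapsto f(\theta+qt)$ is a combination to which~\eqref{eq:zero} applies:
\[
q\phi'(\theta)\ge-n/d,\qquad q^2\phi''(\theta)\ge-\Lambda\bigl(q\phi'(\theta)+2n/d\bigr).
\]
The first inequality gives $\phi'\ge-2n/d$, which proves the first statement.

Together, the two inequalities show that $\chi=\phi'+4n/d$ is positive and satisfies $\chi'\ge-2\Lambda\chi$. Thus $\chi(\theta+h)\ge\gamma\chi(\theta)$ for $\theta\in[0,h]$, where $\gamma=e^{-2\Lambda h}$. Integrating over $\theta\in[0,h]$ gives
\[
\phi(2h)+\gamma\phi(0)\ge(1+\gamma)\phi(h)-(1-\gamma)\frac{4nh}d\ge2\phi(h)-\frac{8\Lambda nh^2}d .
\]
Both terms on the left are nonpositive, and $\gamma\ge1/3$ when $2\Lambda h\le1$. The second statement follows.
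\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:one}]
Let $h=2\eps$. By~\eqref{eq:werner}, thresholding the estimate gives a separable test between $\rho_0$ and $\rho_{2h}$ that errs with probability at most $\delta$ on each.

If $2\Lambda h\le1$, choose an outcome of the test that has probability at least $1/2$ under $\rho_h$, and apply the second statement of Lemma~\ref{lem:bend}. If $2\Lambda h>1$, apply the first statement to the outcome ``$\rho_0$''. In both cases
\[
\delta\ge2^{-6}e^{-24\Lambda nh^2/d}.
\]
To remove the prefactor, apply this bound to the majority of $r$ independent runs. That test is separable and errs with probability at most $(4\delta(1-\delta))^{r/2}$. Letting $r\to\infty$ gives
\[
\frac{24\Lambda nh^2}d\ge\frac12\ln\frac1{4\delta(1-\delta)}=\Omega(\log(1/\delta)). \qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:many}]
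It suffices to treat shadow tomography with $\eps\le1/(18\Lambda)$. By Theorem~\ref{thm:one} we may assume $m\ge144$.

A Haar random unitary satisfies $\Pr[|\tr U|>d/2]\le4e^{-c'd^2}$ for an absolute constant $c'>0$, by concentration of measure~\cite[Chapter 5]{Mec}. So for $c\le c'/3$ there are unitaries $U_1,\dots,U_m$ with $|\tr(U_l^\dagger U_{l'})|\le d/2$ whenever $l\ne l'$. Let $O_l$ and $\rho^{(l)}$ be the conjugates of $F$ and $\rho_h$ by $U_l\otimes I$, where $h=3\eps$. For $l'\ne l$,
\[
\tr(O_l\rho^{(l)})-\tr(O_{l'}\rho^{(l)})=h\bigl(1-|\tr(U_l^\dagger U_{l'})|^2/d^2\bigr)>2\eps .
\]
Consider the event that the $l$th estimate is strictly the largest. It has probability at least $2/3$ under $\rho^{(l)}$. These $m$ events are disjoint, so one of them has probability at most $1/m$ under $\rho_0$. Undoing the local unitary preserves separability and fixes $\rho_0$. Lemma~\ref{lem:bend} then gives
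\[
1/m\ge(2/3)^6e^{-24\Lambda nh^2/d}.
\]
Since $(3/2)^6<12\le\sqrt m$, we conclude that $24\Lambda nh^2/d\ge\frac12\ln m$.
\end{proof}

\section{Matching Protocols}

Alice takes single-copy classical shadows of her half, as in~\cite{HKP}, and sends the outcomes to Bob. By Carath\'eodory's theorem there is a distribution $\pi$ on at most $d^6$ unit vectors $u$ for which $\E(uu^\dagger)^{\otimes3}$ equals its Haar value. Alice uses the POVM $M_u=d\,\pi(u)\,uu^\dagger$. Let $p_u$ be the probability of outcome $u$, and let $\sigma_u$ be Bob's conditional state. For an observable $O$, define
\[
O_u=\tr_A\Bigl(O\bigl(((d+1)uu^\dagger-I)\otimes I\bigr)\Bigr),\qquad\text{so that}\quad\norm{O_u}\le2d .
\]

\begin{claim}\label{claim:moment}
We have $\sum_up_u\tr(\sigma_uO_u)=\tr(O\rho)$ and $\sum_up_u\tr(\sigma_uO_u^2)\le9d$.
\end{claim}
\begin{proof}
Write $O=O'+I\otimes B$ with $B=\tr_AO/d$. Then $\tr_AO'=0$ and $O_u=(d+1)\langle u|O'|u\rangle+B$. The second Haar moment gives $\sum_uM_u\otimes O_u=O$, which is the first statement. The third Haar moment gives
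\[
\sum_uM_u\otimes(d+1)^2\langle u|O'|u\rangle^2=\frac{d+1}{d+2}\bigl(I\otimes\tr_AO'^2+O'^2+\mathsf T(O')\bigr)\preceq(2d+4)I .
\]
Here we used Fact~\ref{fact:red}, $\norm{O'}\le2$ and $\tr_AO'^2\preceq\tr_AO^2\preceq dI$. Thus $\sum_uM_u\otimes O_u^2\preceq(4d+10)I\preceq9dI$.
\end{proof}

If $O$ is known, Bob measures $O_u$ on each copy. The outcome is unbiased and has variance at most $9d$. Median of means then gives the upper bound in Theorem~\ref{thm:one}. If $O$ is not known, Bob uses the following estimator.

\begin{theorem}[{\cite[Theorems 1.3 and 1.4]{PSW}}]\label{thm:psw}
There is a measurement on $t$ copies of a state $\sigma\in\C^{d\times d}$ whose output $\wh\sigma$ satisfies $\E\wh\sigma=\sigma$ and, for every Hermitian $B$,
\[
\mathrm{Var}[\tr(B\wh\sigma)]\le\frac2t\tr(\sigma B^2)+\frac d{t^2}\tr(B^2).
\]
\end{theorem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:many}]
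Take $n=\lceil300d/\eps^2\rceil$ copies. Bob groups his systems by Alice's outcome. For each outcome $u$ that occurs $n_u\ge1$ times, he applies Theorem~\ref{thm:psw} to that group and stores $(n_u,\wh\sigma_u)$. A later query $O$ is answered with
\[
\sum_u\frac{n_u}n\tr(O_u\wh\sigma_u).
\]
By Claim~\ref{claim:moment} this is unbiased. By the law of total variance, conditioning on Alice's outcomes, its variance is at most
\[
\frac3n\sum_up_u\tr(\sigma_uO_u^2)+\frac d{n^2}\sum_u\tr(O_u^2)\le\frac{27d}n+\frac{4d^{10}}{n^2}\le\frac{\eps^2}{10}.
\]
The last step uses $\eps\le d^{-4}$. The median of $O(\log m)$ independent runs answers all $m$ queries with probability at least $2/3$.
\end{proof}

\section{PPT Measurements Attain the Classical Rate}

\begin{proof}[Proof of Theorem~\ref{thm:ppt}]
Fix $d$, let $\theta\to0$, and put $n=\lceil\theta^{-2}\rceil$ and $O=F-I/d$. Let $\xi$ be a standard Gaussian conditioned on $|\xi|\le n^{1/4}$. Define
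\[
\tau=n^{-1/2}+\xi d/n,\qquad X=\E_\xi\,\mathrm{Im}\,(I+\mathrm i\tau O)^{\otimes n},
\]
where $\mathrm{Im}\,Z=(Z-Z^\dagger)/2\mathrm i$. The partial transpose $X^\Gamma$ is given by the same formula with $O^\Gamma$ in place of $O$.

The eigenvalues of $O$ satisfy $o^2\le9/4$. Those of $O^\Gamma$ are $d-1/d$ and $-1/d$, and both satisfy $o^2=(d-2/d)o+1-1/d^2$. Let $o_1,\dots,o_n$ be eigenvalues of one of these two operators, with mean $s$ and mean square $b$. In either case $b\le9/4+d|s|$. Uniformly over such lists and over $\xi$,
\[
\prod_j(1+\mathrm i\tau o_j)=\exp\bigl(\mathrm i\sqrt n\,s+\mathrm i\xi ds+b/2\bigr)+o(1).
\]
After averaging over $\xi$, the modulus is at most
\[
\exp\bigl(-d^2s^2/2+d|s|/2+9/8\bigr)+o(1)\le e^{5/4}+o(1)<4 .
\]
So $\norm X,\norm{X^\Gamma}\le4$ for small $\theta$, and $\{\frac12(I\pm X/4)\}$ is a PPT measurement. Finally, $\tr(X\rho_0^{\otimes n})=0$, while
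\[
\tr(X\rho_\theta^{\otimes n})=\E_\xi\,\mathrm{Im}\bigl(1+\mathrm i\tau\theta(1-d^{-2})\bigr)^n\longrightarrow\sin(1-d^{-2})>2/3 .
\]
The outcome probabilities under the two states therefore differ by at least $1/12$. Repeat the measurement $O(\log(1/\delta))$ times and threshold the count. The resulting test is still PPT and has error at most $\delta$.
\end{proof}

\end{document}
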